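# Stability under contamination in simple recourse problems: a short proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of Dupačová's stability theorem for the simple recourse problem with random right-hand side and nonnegativity constraints. The assumptions are strict complementarity, positive penalties, a rank condition, marginal densities that are continuous and positive at the optimum, and contaminating marginal distribution functions that are continuous near it. A slightly contaminated program then has a unique optimal solution, with unchanged support and an explicit Gâteaux differential. The proof has two parts:

(i) an identity that gives optimality and uniqueness together (Section 2),

(ii) one maximization over a ball, which gives existence and the differential together (Section 3).

## 1. Introduction

This note concerns the program

$$\text{(1)}\qquad \text{maximize}\quad E_F\Big\{c^Tx-\sum_{i=1}^m q_i\big((Ax)_i-b_i\big)^+\Big\}\quad\text{subject to}\quad x\ge 0,$$

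where the $(m,n)$-matrix $A$ and the vectors $c\in R^n$, $q\in R^m$ are fixed, and $b\in R^m$ is random with distribution $F$.

Contamination by a distribution $G$ replaces $F$ by $F_t=(1-t)F+tG$, $0\le t\le1$. Write $F_i$, $G_i$ and $F_{ti}$ for the marginal distribution functions. Since $(v-b_i)^+-(-b_i)^+=\int_0^v \mathbf 1\{b_i\le u\}\,du$, Fubini's theorem turns the contaminated program into

$$\text{(2)}\qquad \text{maximize}\quad f(x;t)=c^Tx-\sum_{i=1}^m q_i\int_0^{(Ax)_i}F_{ti}(u)\,du\quad\text{subject to}\quad x\ge0 .$$

Whenever the expectation under $F_t$ is finite, as is tacitly required in [6], it differs from $f(x;t)$ by a term independent of $x$. The form (2) is meaningful for every $G$.

The main result of Dupačová [6], her Theorem 2, describes the optimal solution $x(F_t)$ for small $t$. Her proof applies the implicit function theorem to the optimality conditions of Williams [12]; see [2] for this method in general convex programs. The sequel [7] relies on the theories of perturbed Kuhn–Tucker points and strongly regular equations (cf. [10]). Broader theories of differential stability are developed in [11] and [5].

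Here the claimed differential $d$ is written down first, and $f(\cdot;t)$ is maximized over a ball of radius $t$ about $x(F)+td$. One inequality puts the maximizer within $o(t)$ of the centre. This makes it an interior point, hence stationary, and it also verifies the differential. Apart from elementary calculus, the only tool is that a continuous function attains its maximum on a closed ball.

## 2. Optimality conditions

Let $\Psi(x;t)$ be the vector with components

$$\psi_j(x;t)=c_j-\sum_{i=1}^m a_{ij}q_iF_{ti}\big((Ax)_i\big),\qquad 1\le j\le n .$$

For $J\subset\{1,\dots,n\}$, a subscript $J$ selects the corresponding components of a vector or columns of a matrix. The strictly complementary optimality conditions read

$$\text{(1)}\qquad x_j>0,\ \ \psi_j(x;t)=0\quad (j\in J),\qquad\qquad x_j=0,\ \ \psi_j(x;t)<0\quad (j\notin J).$$

**Theorem 1.** Let all $q_i>0$ and let $A_J$ have full column rank. If $x$ satisfies (1) and each $F_{ti}$ is strictly increasing near $(Ax)_i$, then $x$ is the unique optimal solution of (1.2).

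**Proof.** For any $y\ge0$, the definition of $f$ and conditions (1) give

$$f(x;t)-f(y;t)=\sum_{j\notin J}|\psi_j(x;t)|\,y_j+\sum_{i=1}^m q_i\int_{(Ax)_i}^{(Ay)_i}\big[F_{ti}(u)-F_{ti}((Ax)_i)\big]\,du .$$

Every term is nonnegative, because $F_{ti}$ is nondecreasing. All terms vanish only if $y_j=0$ for $j\notin J$ and $Ay=Ax$. In that case $A_J(y_J-x_J)=0$, so $y=x$. ∎

The optimality assertion is a special case of the criterion in [12]. The integral remainder is an averaged form of Knight's identity [9] from $L_1$ regression.

## 3. Contaminated distributions

The next statement is Theorem 2 of [6], with a weaker assumption (v). In [6], the $G_i$ must have continuous derivatives near $X_i$.

**Theorem 2.** Assume

(i) $F$ is a continuous distribution with finite mean and marginal densities $f_i$.

(ii) A point $x^0=x(F)$ satisfies (2.1) with $t=0$ for some set $J$. Put $X=Ax^0$.

(iii) All $q_i>0$, and $A_J$ has full column rank.

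(iv) Each $f_i$ is continuous and positive at $X_i$.

(v) Each $G_i$ is continuous in a neighbourhood of $X_i$.

Then

a) There is $t_0>0$ such that, for $0\le t<t_0$, program (1.2) has exactly one optimal solution $x(F_t)$. Its components are positive for $j\in J$ and zero for $j\notin J$. For $t_0$ small enough, it lies in any prescribed neighbourhood of $x(F)$.

b) The Gâteaux differential $\mathrm dx(F;G-F)=\lim_{t\downarrow0}\,[x(F_t)-x(F)]/t$ exists. Its components outside $J$ vanish, and

$$\text{(1)}\qquad \mathrm dx_J(F;G-F)=(A_J^TKA_J)^{-1}(c_J-A_J^Tk),$$

where $K=\operatorname{diag}\{q_if_i(X_i)\}$ and $k_i=q_iG_i(X_i)$, $1\le i\le m$.

**Proof.** By (i), (iv) and (v), we have $F_i'(X_i)=f_i(X_i)$, and there is a fixed open interval about $X_i$ on which all $F_{ti}$, $t<1$, are continuous and strictly increasing. Thus, for $x$ near $x^0$, the vector $\Psi(x;t)$ is continuous in $(x,t)$ and is the gradient of $f(\cdot;t)$.

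The matrix $M=A_J^TKA_J$ is positive definite by (iii) and (iv). Let $d$ be the right-hand side of (1), so that

$$\Psi_J(x^0;0)=0,\qquad \frac{\partial\Psi_J}{\partial x_J}(x^0;0)=-M,\qquad \Psi_J(x^0;1)=c_J-A_J^Tk=Md .$$

Regard $R^J$ as the subspace of $R^n$ whose other coordinates are zero, and let $B$ be its closed unit ball. At the points $x=x^0+t(d+z)$, $z\in B$, we have $|x-x^0|\le t(|d|+1)$. Hence, uniformly in $z\in B$ as $t\downarrow0$,

$$\text{(2)}\qquad\begin{aligned}\Psi_J(x;t)&=(1-t)\,\Psi_J(x;0)+t\,\Psi_J(x;1)\\&=-tM(d+z)+tMd+o(t)\;=\;-tMz+o(t).\end{aligned}$$

For small $t>0$, choose $z_t\in B$ so that $x^t=x^0+t(d+z_t)$ maximizes $f(\cdot;t)$ among these points. Moving $z_t$ towards $0$ cannot increase $f$, so (2) gives

$$\text{(3)}\qquad 0\le z_t^T\,\Psi_J(x^t;t)=-t\,z_t^TMz_t+o(t).$$

As $M$ is positive definite, $z_t\to0$.

For small $t$, the maximizer $z_t$ is therefore interior to $B$, and $\Psi_J(x^t;t)=0$. By construction $x^t_j=0$ for $j\notin J$. The strict inequalities in (2.1) pass from $(x^0,0)$ to $(x^t,t)$ by continuity. So Theorem 1 applies to $x^t$, as it does to $x^0$ at $t=0$, and the unique optimal solution is

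$$x(F_t)=x^t=x^0+td+o(t).$$

This proves a) and b). ∎

Locating a stationary point by means of a gradient that points into a small ball is a classical device of likelihood theory (see [4], [1]). The closest earlier argument is that of Hjort and Pollard [8, Lemma 2 and Basic Corollary]. The ideas of rescaling and of centring the ball at the optimum of a quadratic approximation are taken from there. Their argument concerns unconstrained minimizers, passes from pointwise to uniform convergence of convex functions, and does not give uniqueness. Here (3) takes the place of both of their convexity lemmas, and Theorem 1 settles the constraints and uniqueness.

Another elementary approach, for general variational inequalities, is [3, Theorem 2.13]. It takes the existence of perturbed solutions and an $O(t)$ bound on their displacement as hypotheses, and then identifies the limit points of the difference quotients. In the proof above, existence, the bound and the limit all come from the one maximization.

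Compared with [6], the proof dispenses with the implicit function theorem, the continuous differentiability needed to apply it, the matching of its neighbourhoods to those of the sign conditions, and the differentiation of the implicit equations. Nor does it reprove the implicit function theorem. Expansion (2) uses a derivative at one point only, and a smooth solution path need not exist under (i)–(v).

**Example.** Let $m=n=1$, $A=q=1$, $c=\frac12$, and let $F$ be uniform on $[0,1]$, so that $x(F)=\frac12$. Let $G$ be a continuous distribution function with $G(\frac12)=0$, whose slope alternates between $1$ and $2$ on the successive intervals $[\frac12+2^{-l-1},\frac12+2^{-l}]$, $l\ge1$. Theorem 2 gives $x(F_t)=\frac12+\frac t2+o(t)$.

By the equation $\psi_1(x;t)=0$, the path $t\mapsto x(F_t)$ is, for small $t$, the inverse of

$$x\mapsto \frac{x-\frac12}{x-G(x)} .$$

This function has unequal positive one-sided derivatives at $\frac12+2^{-l}$ for all large $l$. Hence the path has corners accumulating at $t=0$, although its differential there exists and is given by (1).
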